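# A Relative Boundary Condition for Calmness of Multifunctions

Claude

*Autonomous unpublished manuscript*

Henrion and Outrata proved that a finite-dimensional Lipschitzian constraint system is calm if its coderivatives avoid the negative boundary of the normal cone to the abstract constraint set. They assumed Clarke regularity of that set and a semismoothness property. We show that both assumptions can be dropped when the set is definable in an o-minimal structure, for instance semialgebraic. For semismooth sets we find the weakest substitute for regularity. We also replace the reference point by a manifold along which the set is Verdier regular and has the corresponding definability or semismoothness properties. Only the boundary *relative to the normal space* of the manifold must then be avoided, and calmness becomes equivalent to an error bound on the manifold. This criterion covers some systems that violate Gfrerer's first- and second-order conditions as well as directional quasi-normality. For a single definable inequality, the boundary condition characterizes calmness that is stable under smooth perturbations.

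*Key Words:* calmness; constraint qualification; normal cone; definable sets; Verdier condition; complementarity problems.

## 1. INTRODUCTION

A multifunction $M:\mathbb R^m\rightrightarrows\mathbb R^n$ is calm at a point $(\bar y,\bar x)$ of its graph if, for some $L>0$,
$$d(x,M(\bar y))\le L|y-\bar y|\quad\text{for all } y \text{ near } \bar y \text{ and all } x\in M(y) \text{ near } \bar x .$$
For constraint mappings, this property yields exact penalties and Lagrange multipliers. We study it at $(0,\bar x)$ for
$$M(y):=\{x\in\Omega\mid g(x)+y\in\Lambda\},\tag{1}$$
where $\Omega\subseteq\mathbb R^n$ and $\Lambda\subseteq\mathbb R^m$ are closed and $g:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz. Let $\pi(x)$ be the distance from $g(x)$ to $\Lambda$ in some norm. Calmness is equivalent to the existence of $L$ with
$$d(x,M(0))\le L\pi(x)\quad\text{for all } x\in\Omega \text{ near } \bar x.\tag{2}$$

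Henrion and Outrata [12, Theorem 3.1] derived (2) from
$$D^*g(\bar x)(y^*)\cap(-\operatorname{bd}N_\Omega(\bar x))=\emptyset\quad\text{for all } y^*\in N_\Lambda(g(\bar x))\setminus\{0\},\tag{3}$$
provided that $\Omega$ is Clarke regular and that $\Omega$ or $\pi$ is semismooth at $\bar x$. Further boundary criteria, for convex or regular data, were obtained in [10, 11].

Later work replaced boundaries by finer limiting constructions. Ioffe and Outrata [13] used limits taken over infeasible points. Gfrerer introduced directional conditions of first and second order [7, 8]. For smooth data these were weakened to directional quasi-normality by Bai, Ye and Zhang [1] and by Benko, Červinka and Hoheisel [2]. Gfrerer [7] also showed that his first-order condition is the weakest criterion that is unaffected by $C^1$ perturbations vanishing, together with their derivative, at $\bar x$. A test that goes beyond it must therefore use additional information.

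The information used here is the behavior of the system on a $C^1$ manifold $S\subseteq\Omega$ through $\bar x$. Let $E$ be the normal space of $S$ at $\bar x$. Our main tool is the identity
$$\operatorname{bd}_E N_\Omega(\bar x)=\operatorname*{Limsup}_{x\to\bar x,\ x\in\Omega\setminus S}\hat N_\Omega(x),\tag{4}$$
where the boundary is taken in $E$. We prove it when $\Omega$ and $S$ are definable and satisfy Verdier's condition, which is automatic for $S=\{\bar x\}$. Theorem 3.1 contains the theorem of [12] and extends it in three ways.

* For definable $\Omega$, condition (3) alone implies calmness, with arbitrary $g$ and $\Lambda$ as in (1). If $g$ is definable too, the coderivative may also be replaced by its boundary.
* For general $\Omega$, under the semismoothness assumption of [12], regularity can be weakened to $\operatorname{int}N_\Omega(\bar x)\subseteq\hat N_\Omega(\bar x)$. For semismooth sets no further weakening is possible (Proposition 3.9).
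* Under the analogous assumptions along $S$, together with Verdier's condition, $\operatorname{bd}$ may be replaced by $\operatorname{bd}_E$. It then suffices to verify (2) on $S$, and there is nothing to verify if $S\subseteq M(0)$.

For $S=\{\bar x\}$ the criterion cannot be weaker than Gfrerer's first-order condition, and its merit is that it uses only the ordinary normal cone. For $\dim S>0$ it covers systems to which the directional tests above do not apply (Example 3.6). Section 4 shows that the boundary condition is exact for a single definable inequality.

Several earlier ideas lie behind (4). For prox-regular, partly smooth functions, relative interior subgradients cannot be approached from outside the active manifold [6]. For semialgebraic functions, such manifolds exist for generic subgradients [5]. Error bounds with subdifferential residuals are transferred from active manifolds in [20], again under partial smoothness. Identity (4) requires neither prox-regularity nor genericity of the normal vector. We use Verdier's condition in the form given by Davis, Drusvyatskiy and Jiang [3]. The proof of (4) adapts the principle from singularity theory that limits of conormal spaces remain isotropic (see [9]), by means of a wing construction as in [16].

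## 2. BASIC CONCEPTS AND NOTATION

We write $|\cdot|$ and $d$ for the Euclidean norm and distance, and $\delta_A$ for the indicator function of $A$. The contingent, regular normal and limiting normal cones are $T_A$, $\hat N_A$ and $N_A$. The regular and limiting subdifferentials are $\hat\partial$ and $\partial$. For locally Lipschitz $g$ one has $D^*g(x)(y^*)=\partial\langle y^*,g\rangle(x)$. See [19] for these notions.

"Definable" refers to a fixed o-minimal expansion of the real field. We use curve selection, definable choice, the monotonicity theorem and $C^1$ cell decomposition [4].

Throughout, $S\subseteq\mathbb R^n$ is an embedded $C^1$ manifold containing $\bar x$, and $E:=T_S(\bar x)^\perp$. For a closed set $D$, put
$$\operatorname{int}_E D:=\{u\mid u+e\in D\text{ for all sufficiently small } e\in E\},\qquad \operatorname{bd}_E D:=D\setminus\operatorname{int}_E D .$$
Thus $\operatorname{bd}_ED\subseteq\operatorname{bd}D$, with equality if $S=\{\bar x\}$.

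Given a sequence $x_k\to\bar x$ with $x_k\notin S$, we write, for large $k$,
$$s_k\ \text{ for a nearest point to } x_k \text{ in } S,\qquad r_k:=|x_k-s_k|>0,\qquad h_k:=(x_k-s_k)/r_k .\tag{5}$$
Since $h_k\perp T_S(s_k)$, every cluster point of $(h_k)$ lies in $E$.

For a closed set $A\supseteq S$, let $N^S_A(\bar x)$ consist of all limits of vectors $v_k\in\hat N_A(x_k)$ with $x_k\in A\setminus S$ and $x_k\to\bar x$. For a lower semicontinuous function $f$, let $\partial^Sf(\bar x)$ consist of all limits of $u_k\in\hat\partial f(x_k)$ with $x_k\notin S$ and $(x_k,f(x_k))\to(\bar x,f(\bar x))$. Because $S$ is locally closed, using limiting normals or subgradients at $x_k$ gives the same sets.

**DEFINITION 2.1.** A closed set $A\supseteq S$ is *Verdier regular along $S$* at $\bar x$ if, for some $C$,
$$|\langle v,w\rangle|\le C|x-s|\,|v|\,|w|\tag{6}$$
for all $x\in A$ and $s\in S$ near $\bar x$, all $v\in\hat N_A(x)$ and all $w\in T_S(s)$.

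The set $A$ is *semismooth along $S$* at $\bar x$ if $\langle v_k,h_k\rangle\to0$ for all sequences (5) with $x_k\in A$ and all bounded $v_k\in\hat N_A(x_k)$.

A locally Lipschitz function $\psi$ is *semismooth along $S$* at $\bar x$ if
$$\langle u_k,x_k-s_k\rangle=\psi(x_k)-\psi(s_k)+o(r_k)$$
for all sequences (5) and all $u_k\in\partial\psi(x_k)$.

Condition (6) is called strong (a)-regularity in [3]. For $S=\{\bar x\}$ it always holds, and the two semismoothness properties follow from those used in [12] (see Lemma 2.2 and Definition 2.3 there).

**LEMMA 2.2.** *A closed set $A\supseteq S$ is Verdier regular along $S$ at $\bar x$ if and only if, for some $C$,*
$$d(s'+z,A)\le C|z|\,|s-s'|\tag{7}$$
*for all $s,s'\in S$ near $\bar x$ and all small $z$ with $s+z\in A$.*

*Proof.* Assume (6). Join $s$ to $s'$ by a $C^1$ path $\gamma:[0,1]\to S$ of length at most $2|s-s'|$. The function $\sigma(t):=d(\gamma(t)+z,A)$ is Lipschitz, with $\sigma(0)=0$ and $\sigma\le|z|$.

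Let $\sigma$ be differentiable at $t\in(0,1)$. If $\sigma(t)=0$, then $\sigma'(t)=0$. Otherwise let $x\in A$ be nearest to $\gamma(t)+z$. The function $|\gamma(\cdot)+z-x|-\sigma(\cdot)$ is minimal at $t$. Hence $\sigma'(t)=\langle v,\gamma'(t)\rangle$ for the unit vector $v=(\gamma(t)+z-x)/\sigma(t)\in\hat N_A(x)$. As $|x-\gamma(t)|\le2|z|$, (6) gives $\sigma'(t)\le2C|z||\gamma'(t)|$. Integration yields (7) with constant $4C$.

Conversely, apply (7) with $z=x-s$ and $s'=s\pm tw+o(t)$, $t\downarrow0$. This gives $d(\pm w,T_A(x))\le C|x-s||w|$, which implies (6). ∎

**LEMMA 2.3.** *Let $A$ be Verdier regular along $S$ at $\bar x$. Then $N_A(\bar x)\subseteq E$, and the following hold.*

(i) *If $x_k\in A$ in* (5)*, all cluster points of $(h_k)$ lie in $T_A(\bar x)\cap E$.*

(ii) $N_A(\bar x)=\hat N_A(\bar x)\cup N_A^S(\bar x)$.

(iii) $\operatorname{bd}_EN_A(\bar x)\subseteq N^S_A(\bar x)$.

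(iv) *Equality holds in* (iii) *if $A$ is semismooth along $S$ at $\bar x$ and*
$$\operatorname{int}_EN_A(\bar x)\subseteq\hat N_A(\bar x).\tag{8}$$

*Proof.* The inclusion $N_A(\bar x)\subseteq E$ follows from (6) with $s=\bar x$.

(i) By (7), $d(\bar x+r_kh_k,A)\le Cr_k|s_k-\bar x|=o(r_k)$.

(ii) It suffices to show that $v\in\hat N_A(\bar x)$ whenever $v_k\in\hat N_A(x_k)$, $x_k\in S$ and $(x_k,v_k)\to(\bar x,v)$. Let $w\in T_A(\bar x)$. From (7) with $s=\bar x$ and $s'=x_k$ we get $d(w,T_A(x_k))\le C|w||x_k-\bar x|$. Hence $\langle v_k,w\rangle\le C|v_k||w||x_k-\bar x|$, and so $\langle v,w\rangle\le0$.

(iii) Let $v\in\operatorname{bd}_EN_A(\bar x)$. By (ii) we may assume that $v\in\hat N_A(\bar x)$. Choose $v_j\in E\setminus N_A(\bar x)$ converging to $v$, and $w_j\in T_A(\bar x)$ with $\langle v_j,w_j\rangle>0$. By (7) with $s=\bar x$, we have $T_A(\bar x)+T_S(\bar x)\subseteq T_A(\bar x)$. So the $w_j$ may be taken to be unit vectors in $E$. A cluster point $h\in T_A(\bar x)\cap E$ satisfies $\langle v,h\rangle\ge0$, and therefore $\langle v,h\rangle=0$.

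Choose $t_k\downarrow0$ with $d(\bar x+t_kh,A)=o(t_k)$. Let $\bar x+t_k\xi_k\in A$ be nearest to $\bar x+t_k(h+v)$. The sequence $(\xi_k)$ is bounded, and each of its cluster points $\xi$ lies in $T_A(\bar x)$ and satisfies
$$|v|^2\ge|h+v-\xi|^2=|h-\xi|^2-2\langle v,\xi\rangle+|v|^2\ge|h-\xi|^2+|v|^2 .$$
Thus $\xi_k\to h$. Since $h\notin T_S(\bar x)$, the points $\bar x+t_k\xi_k$ eventually lie outside $S$. The vectors $h+v-\xi_k$ are regular normals at these points and converge to $v$.

(iv) Let $v\in N_A^S(\bar x)$. By (i) and semismoothness, $\langle v,h\rangle=0$ for some unit vector $h\in T_A(\bar x)\cap E$. Then $v+\varepsilon h\notin\hat N_A(\bar x)$ for all $\varepsilon>0$. Since $\operatorname{int}_EN_A(\bar x)$ is open in $E$, (8) shows that it does not contain $v$. ∎

## 3. CHARACTERIZATION OF CALMNESS

Our main result is the following.

**THEOREM 3.1.** *Let $M$ be given by* (1)*, let $\bar x\in M(0)$, and let $S\subseteq\Omega$ be a $C^1$ manifold through $\bar x$ with normal space $E$ at $\bar x$. Assume the following.*

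1. *$\Omega$ is Verdier regular along $S$ at $\bar x$.*
2. *At least one of these conditions is satisfied:*

   a. *$\Omega$ and $S$ are definable.*

   b. *$\operatorname{int}_EN_\Omega(\bar x)\subseteq\hat N_\Omega(\bar x)$, and either $\Omega$ or $\pi$ (for some norm on $\mathbb R^m$) is semismooth along $S$ at $\bar x$.*
3. *For all $y^*\in N_\Lambda(g(\bar x))\setminus\{0\}$,*
$$D^*g(\bar x)(y^*)\cap(-\operatorname{bd}_EN_\Omega(\bar x))=\emptyset.\tag{9}$$

*Then $M$ is calm at $(0,\bar x)$ if and only if, for some $L$,*
$$d(s,M(0))\le L\pi(s)\quad\text{for all } s\in S\text{ near }\bar x.\tag{10}$$
*In particular, $M$ is calm at $(0,\bar x)$ if $S\subseteq M(0)$.*

*Suppose in addition that $g$ and $S$ are definable, that $g|_S$ is $C^1$, and that for some $C$*
$$|g(s'+z)-g(s')-g(s+z)+g(s)|\le C|z|\,|s-s'|\tag{11}$$
*for $s,s'\in S$ near $\bar x$ and small $z$. Then* (9) *may be weakened to*
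$$\operatorname{bd}_ED^*g(\bar x)(y^*)\cap(-\operatorname{bd}_EN_\Omega(\bar x))=\emptyset.\tag{12}$$

**REMARK 3.2.** For $S=\{\bar x\}$, assumption 1, (10) and (11) hold trivially, and (9) is (3). Since Clarke regularity means $N_\Omega(\bar x)=\hat N_\Omega(\bar x)$, case 2b contains both alternatives of [12, Theorem 3.1]. If $\dim S>0$, then $N_\Omega(\bar x)\subseteq E$ has empty interior in $\mathbb R^n$. In that case (3) tests the whole normal cone, whereas (9) disregards its interior in $E$.

We first prove identity (4). That Verdier's condition implies semismoothness in the definable setting is known [3, 16]. We include the short argument because the rest of the proof uses it.

**PROPOSITION 3.3.** *Let $S$ and the closed set $A\supseteq S$ be definable, and let $A$ be Verdier regular along $S$ at $\bar x$. Then $A$ is semismooth along $S$ at $\bar x$, inclusion* (8) *holds, and*
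$$N_A^S(\bar x)=\operatorname{bd}_EN_A(\bar x).$$

*Proof.* Fix a small $\delta>0$, so that (6) applies below. Let $\Gamma$ be the definable set of all $(r,s,h,v)$ with
$$r>0,\quad s\in S,\quad r+|s-\bar x|<\delta,\quad |h|=1,$$
$$s+rh\in A,\quad d(s+rh,S)=r,\quad v\in\hat N_A(s+rh).$$
Put $\Sigma:=\{(h,v)\mid(0,\bar x,h,v)\in\operatorname{cl}\Gamma\}$. Then $\Sigma\subseteq E\times E$, and $N_A^S(\bar x)$ is the projection of $\Sigma$ onto the second factor.

Consider a $C^1$ curve in $\Gamma$, defined on an open interval, and put $x=s+rh$. Both $x'$ and $-x'$ are tangent to $A$ at $x$, so $\langle v,x'\rangle=0$. Since $s'\in T_S(s)$, (6) gives
$$|r'\langle v,h\rangle+r\langle v,h'\rangle|=|\langle v,s'\rangle|\le Cr|v||s'|.\tag{13}$$

*Step 1: $\langle\bar v,\bar h\rangle=0$ for all $(\bar h,\bar v)\in\Sigma$.* Curve selection gives a definable curve in $\Gamma$ tending to $(0,\bar x,\bar h,\bar v)$. By the monotonicity theorem, it can be parametrized by $r$ and is $C^1$ for small $r>0$. Then (13) yields
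$$|\langle v,h\rangle|\le|v|\,(r|h'|+Cr|s'|).$$
Every bounded definable function $\theta$ satisfies $r\theta'(r)\to0$ as $r\downarrow0$. Indeed, the limit exists in $[-\infty,\infty]$, and a nonzero limit would make $\theta$ unbounded. The claim follows, and with it the semismoothness of $A$.

*Step 2: $N_A^S(\bar x)$ has empty interior in $E$.* Suppose that it contains an open ball of $E$. Definable choice gives a definable map $\eta$ on this ball with $(\eta(v),v)\in\Sigma$. By cell decomposition, $\eta$ is continuous near some point $v_0$. Put
$$h_0:=\eta(v_0),\qquad \bar v(t):=v_0+th_0,\qquad \bar h(t):=\eta(\bar v(t)).$$
On a small open interval $I$ around $0$, the function $\bar h$ is continuous and $\langle h_0,\bar h(t)\rangle>0$.

We approximate this curve at each fixed distance $r$ from $S$. Define
$$e(t,r):=\inf\{|s-\bar x|+|h-\bar h(t)|+|v-\bar v(t)|\ :\ (r,s,h,v)\in\Gamma\}.$$
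The curves of Step 1 show that the infimum is over a nonempty set for all small $r$, and that $e(t,r)\to0$ as $r\downarrow0$ for each $t\in I$. By definable choice there is a definable map
$$(t,r)\mapsto(r,s_r(t),h_r(t),v_r(t))\in\Gamma$$
at which the expression under the infimum is at most $e(t,r)+r$.

Take a cell decomposition of the $(t,r)$-plane on whose open cells in the domain this map is $C^1$. Refine it so that the $t$-derivative of every coordinate has constant sign on each such cell. An open cell lying directly above $I\times\{0\}$ contains a rectangle $[a,b]\times(0,\varepsilon)$ with $a<b$. For $r<\varepsilon$, all coordinates of $s_r,h_r,v_r$ are therefore $C^1$ and monotone on $[a,b]$.

As $r\downarrow0$, these functions converge pointwise to the continuous functions $\bar x,\bar h,\bar v$. Monotonicity makes the convergence uniform. It also gives
$$\int_a^b|s_r'|\,dt\to0,\qquad\int_a^b|h_r'|\,dt\le2n .$$
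For fixed $r$, (13) reads $|\langle v_r,h_r'\rangle|\le C|v_r||s_r'|$. Hence $\int_a^b\langle v_r,h_r'\rangle\,dt\to0$, and consequently $\int_a^b\langle\bar v,h_r'\rangle\,dt\to0$. On the other hand, integration by parts and Step 1 give
$$\int_a^b\langle\bar v,h_r'\rangle\,dt=\big[\langle\bar v,h_r\rangle\big]_a^b-\int_a^b\langle h_0,h_r\rangle\,dt\ \longrightarrow\ -\int_a^b\langle h_0,\bar h\rangle\,dt<0 .$$
This contradiction completes Step 2.

Finally, $(\operatorname{int}_EN_A(\bar x))\setminus\hat N_A(\bar x)$ is open in $E$ and lies in $N^S_A(\bar x)$ by Lemma 2.3(ii). It is thus empty, which is (8). Lemma 2.3(iv) gives the identity. ∎

**COROLLARY 3.4.** *Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lower semicontinuous, let $f$ and $S$ be definable, and let $f|_S$ be finite and $C^1$. If $\operatorname{epi}f$ is Verdier regular along $S':=\operatorname{Gph}(f|_S)$ at $(\bar x,f(\bar x))$, then*
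$$\partial^Sf(\bar x)=\operatorname{bd}_E\partial f(\bar x).$$

*Proof.* All cones below are taken at $(\bar x,f(\bar x))$, and $E'$ denotes the normal space of $S'$ there. Regular normals to $\operatorname{epi}f$ with nonzero last coordinate occur only on the graph of $f$. Hence $u\in\partial^Sf(\bar x)$ if and only if $(u,-1)\in N^{S'}_{\operatorname{epi}f}$.

For $u\in\partial f(\bar x)$, Lemma 2.3 gives $(u,-1)\in E'$. Counting dimensions, $E'=(E\times\{0\})\oplus\mathbb R(u,-1)$. Since $N_{\operatorname{epi}f}$ is a cone, $u\in\operatorname{int}_E\partial f(\bar x)$ if and only if $(u,-1)\in\operatorname{int}_{E'}N_{\operatorname{epi}f}$. Now apply Proposition 3.3. ∎

*Proof of Theorem 3.1.* Clearly (2) implies (10). Suppose that (10) holds and (2) fails. Then there are $x_k'\in\Omega$ with $x_k'\to\bar x$ and $d(x_k',M(0))>2k\pi(x_k')>0$. Ekeland's principle gives points $x_k\in\Omega$ that minimize $\pi+k^{-1}|\cdot-x_k|$ over $\Omega$ and satisfy
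$$\pi(x_k)\le\pi(x_k'),\qquad|x_k-x_k'|\le k\pi(x_k').$$
It follows that $x_k\to\bar x$ and
$$d(x_k,M(0))>k\pi(x_k)>0.\tag{14}$$
By (10), $x_k\notin S$ for large $k$. With the notation (5) and a local Lipschitz constant $\ell$ of $\pi$,
$$k\pi(x_k)<d(x_k,M(0))\le r_k+L\pi(s_k)\le(1+L\ell)r_k+L\pi(x_k).$$
Therefore
$$\pi(x_k)=o(r_k).\tag{15}$$

The optimality condition at $x_k$ provides $u_k\in\partial\pi(x_k)$ and $v_k\in N_\Omega(x_k)$ with $|u_k+v_k|\le1/k$. We use the following chain rule, which is established in the proof of [12, Theorem 3.1] and does not involve $\Omega$. If $\pi(x)>0$ and $u\in\partial\pi(x)$, then $u\in D^*g(x)(y^*)$ for some $y^*\in N_\Lambda(z)$ of dual norm one, where $z\in\Lambda$ is a nearest point to $g(x)$.

Let $y_k^*$ and $z_k$ be obtained in this way from $u_k$. Then $z_k\to g(\bar x)$. Along a subsequence,
$$y_k^*\to y^*\in N_\Lambda(g(\bar x))\setminus\{0\},\qquad u_k\to u,\qquad v_k\to-u,\qquad h_k\to h .$$
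Put $\psi:=\langle y^*,g\rangle$. The local Lipschitz constant of $\langle y_k^*-y^*,g\rangle$ tends to zero, so the sum rule gives $d(u_k,\partial\psi(x_k))\to0$. As $x_k\notin S$, we obtain
$$u\in\partial^S\psi(\bar x)\subseteq D^*g(\bar x)(y^*),\qquad -u\in N_\Omega^S(\bar x).\tag{16}$$

We claim that $-u\in\operatorname{bd}_EN_\Omega(\bar x)$. Under 2a this follows from Proposition 3.3. Under 2b with $\Omega$ semismooth, it follows from Lemma 2.3(iv). Under 2b with $\pi$ semismooth, (15) and $\pi\ge0$ give
$$\langle u,h\rangle=\lim_k\frac{\pi(x_k)-\pi(s_k)}{r_k}\le0 .$$
By Lemma 2.3(i), $h\in T_\Omega(\bar x)\cap E$. Hence $-u+\varepsilon h\notin\hat N_\Omega(\bar x)$ for all $\varepsilon>0$, and the inclusion in 2b excludes $-u\in\operatorname{int}_EN_\Omega(\bar x)$. This proves the claim, which together with (16) contradicts (9).

For the last assertion, let $\psi(s+z)\le\psi(s)+\zeta$. By (11),
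$$\psi(s'+z)\le\psi(s')+\zeta+C|y^*||z||s-s'|.$$
So $\operatorname{epi}\psi$ satisfies (7) along $\operatorname{Gph}(\psi|_S)$. Lemma 2.2, Corollary 3.4 and (16) give $u\in\operatorname{bd}_ED^*g(\bar x)(y^*)$, which contradicts (12). ∎

**REMARK 3.5.** The theorem can be combined with the directional tests. Take the Euclidean norm, so that $y_k^*=(g(x_k)-z_k)/\pi(x_k)$ by [19, Example 8.53 and Theorem 10.49]. Call $(y^*,u)$ *critical* if it is a limit of pairs $(y_k^*,u_k)$ with $y_k^*$ of this form and
$$x_k\in\Omega\setminus M(0),\qquad x_k\to\bar x,\qquad\pi(x_k)=o(|x_k-\bar x|),$$
$$u_k\in D^*g(x_k)(y_k^*),\qquad d(-u_k,N_\Omega(x_k))\to0 .$$
By (14), the pair constructed in the proof is critical. Directional quasi-normality yields calmness by excluding all critical pairs (see [2, Lemma 3.1 and Theorem 3.2] for smooth $g$ and $\Omega=\mathbb R^n$). Under assumptions 1 and 2 and estimate (10), our proof shows that only those with $-u\in\operatorname{bd}_EN_\Omega(\bar x)$ need to be excluded.

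The next example satisfies the assumptions of Theorem 3.1 and violates the directional conditions.

**EXAMPLE 3.6.** Let $Q:=\{(a,b)\in\mathbb R^2_+\mid ab=0\}$. The cone $N_Q(0)$ is the union of $\mathbb R_-^2$ and the two coordinate axes, and its boundary consists of the axes. Take
$$\Omega:=\mathbb R^3\times Q,\qquad\Lambda:=\{0\},\qquad g(\xi,a,b):=(\xi_1,\ \xi_2,\ -\xi_1+\xi_2\xi_3+a+b),\qquad\bar x:=0 .$$
Then $M(0)$ is the $\xi_3$-axis. For $S:=\mathbb R^3\times\{0\}$, assumptions 1 and 2a hold. The vector
$$\nabla g(0)^Ty^*=(y_1^*-y_3^*,\ y_2^*,\ 0,\ y_3^*,\ y_3^*)$$
lies in $-\operatorname{bd}_EN_\Omega(0)$ only if $y^*=0$. For $s=(\xi,0,0)\in S$ we have $d(s,M(0))=|(\xi_1,\xi_2)|\le|g(s)|$. Hence $M$ is calm at $(0,0)$.

The set $\Omega$ is not regular at $0$, and (3) fails for $y^*=(1,0,1)$. To compare with [1, 2, 8], write the system as $F(x):=(g(x),x)\in\Lambda\times\Omega$. For small $t>0$ put
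$$\lambda:=((1,0,1),(0,0,0,-1,-1)),$$
$$x_t:=(t^4,t^2,t,-t^5,-t^5),\qquad w_t:=(0,(t^4,t^2,t,0,0)).$$
Then $\nabla F(0)^T\lambda=0$ and $\lambda\in\hat N_{\Lambda\times\Omega}(w_t)$. Moreover, $x_t/|x_t|\to e_3$ and $w_t/|x_t|\to\nabla F(0)e_3$, and $\lambda_i(F(x_t)-w_t)_i>0$ whenever $\lambda_i\ne0$. Thus directional quasi-normality [2, Definition 3.4] fails. The same $\lambda$ and $e_3$ violate Gfrerer's first-order condition. They also violate his second-order condition, because $e_3^T\nabla^2\langle\lambda,F\rangle(0)e_3=0$ (see [2, Definition 2.3]).

We now examine the assumptions of the theorem. Assumption 1 cannot be omitted, even for semialgebraic data.

**EXAMPLE 3.7.** Let $S$ be the $x_1$-axis in $\mathbb R^2$, and let $\Omega:=S\cup\{x\mid x_2=x_1^2\}$, $g(x):=x_2^2$ and $\Lambda:=\mathbb R_-$. Then $M(0)=S$ and $N_\Omega(0)=E$, so (9) and (10) hold at $\bar x=0$. The points $(t,t^2)$ violate (2).

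To discuss assumption 2b, we adapt the perturbation argument of Gfrerer [7] so that it leaves the data on $S$ unchanged. For lower semicontinuous $f$ with $f(\bar x)=0$, define
$$\tau(f):=\liminf_{x\to\bar x,\ f(x)>0}\frac{f(x)}{d(x,\{f\le0\})}.$$
The multifunction $y\mapsto\{x\mid f(x)+y\le0\}$ is calm at $(0,\bar x)$ exactly when $\tau(f)>0$. Let $\Phi_S$ be the set of $C^1$ functions $\mathbb R^n\to\mathbb R$ that vanish on $S$.

**LEMMA 3.8.** *Let $f$ be lower semicontinuous and vanish on $S$. Suppose that a sequence* (5) *admits subgradients $u_k\in\hat\partial f(x_k)$ with $u_k\to u\in E$, and that $f(x_k)=\langle u,x_k-s_k\rangle+o(r_k)$. Then there is $\varphi\in\Phi_S$ with $\nabla\varphi(\bar x)=-u$ and $\tau(f+\varphi)=0$.*

*Proof.* A linear combination of local defining functions of $S$, multiplied by a cutoff, gives $\varphi_0\in\Phi_S$ with $\nabla\varphi_0(\bar x)=-u$. The function $f_0:=f+\varphi_0$ satisfies $f_0(x_k)=o(r_k)$ and has regular subgradients at $x_k$ that tend to $0$. Hence there are positive numbers $\varepsilon_k\to0$ and $\rho_k<r_k/4$ with
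$$f_0(x)\ge f_0(x_k)-\varepsilon_k|x-x_k|\quad\text{for }|x-x_k|\le\rho_k .$$
After passing to a subsequence, the balls with centers $x_k$ and radii $r_k/2$ are pairwise disjoint. Let $\chi$ be a smooth function that equals $1$ on $\{|x|\le1/4\}$ and is supported in $\{|x|<1/2\}$. Set
$$\varphi(x):=\varphi_0(x)+\sum_k\big(\varepsilon_k\rho_k-f_0(x_k)\big)\,\chi\big((x-x_k)/r_k\big).$$
The coefficients are $o(r_k)$ and the supports are disjoint, so the series converges in the $C^1$ norm. Each term vanishes near $S$. Thus $\varphi\in\Phi_S$ and $\nabla\varphi(\bar x)=-u$. Finally, $f+\varphi$ is positive for $|x-x_k|<\rho_k$ and equals $\varepsilon_k\rho_k$ at $x_k$. Hence $\tau(f+\varphi)=0$. ∎

**PROPOSITION 3.9.** *Let $\Omega$ be Verdier regular and semismooth along $S$ at $\bar x$, and suppose that $\operatorname{int}_EN_\Omega(\bar x)\not\subseteq\hat N_\Omega(\bar x)$. Then there is $g\in\Phi_S$ such that, with $\Lambda=\mathbb R_-$, conditions* (9) *and* (10) *hold but $M$ is not calm at $(0,\bar x)$.*

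*Proof.* Take $u\in(\operatorname{int}_EN_\Omega(\bar x))\setminus\hat N_\Omega(\bar x)$. By Lemma 2.3(ii), $u\in N^S_\Omega(\bar x)$. By semismoothness, Lemma 3.8 applies to $f=\delta_\Omega$. With $g:=\varphi$, the multifunction $M$ is not calm. Condition (10) holds because $S\subseteq M(0)$. Condition (9) holds because $-y^*\nabla g(\bar x)=y^*u\in\operatorname{int}_EN_\Omega(\bar x)$ for $y^*>0$. ∎

Such sets exist already for $S=\{0\}$. Let $Z\subseteq\mathbb R^2$ consist of the unit circle and a sequence in the open disc whose accumulation set is that circle. Let $\Omega\subseteq\mathbb R^3$ be the cone generated by $Z\times\{1\}$. Like every closed cone, it is semismooth along $\{0\}$. Taking limits of the normal planes to its isolated rays shows that $N_\Omega(0)\supseteq\{v\mid v_3^2\le v_1^2+v_2^2\}$. So $(1,0,0)$ is interior to $N_\Omega(0)$, although it is not a regular normal.

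We close this section with two situations in which the technical assumptions hold automatically. The first concerns $S=\{\bar x\}$.

**COROLLARY 3.10.** *Let $\Omega$ be a finite union of closed sets $\Omega_i$ containing $\bar x$. Suppose that each $\Omega_i$ is either definable, or Clarke regular and semismooth at $\bar x$ (for instance, convex). Then* (3) *implies that $M$ is calm at $(0,\bar x)$.*

*Proof.* Let $S=\{\bar x\}$. For $x\in\Omega_i$ we have $\hat N_\Omega(x)\subseteq\hat N_{\Omega_i}(x)$. By Proposition 3.3 and Lemma 2.3(iv), $\Omega$ is therefore semismooth along $S$, and $N^S_\Omega(\bar x)\subseteq\bigcup_i\operatorname{bd}N_{\Omega_i}(\bar x)$. This union is nowhere dense, so Lemma 2.3(ii) gives (8). Thus assumption 2b holds. ∎

**REMARK 3.11.** Every closed definable set $A$ has a finite partition into definable manifolds along which it is Verdier regular at every point. Indeed, by Loi's theorem [16], $A$ has a finite definable $C^2$ stratification, compatible with any finitely many given definable subsets, with the following property. If a stratum $S$ meets the closure of a stratum $X$, then $S\subseteq\operatorname{cl}X$, and near each point of $S$ the unit vectors of $T_S(s)$ lie within $C|x-s|$ of $T_X(x)$. Since $\hat N_A(x)\perp T_X(x)$ for $x\in X$, this gives (6).

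## 4. APPLICATION TO INEQUALITY AND COMPLEMENTARITY CONSTRAINTS

We begin with the case $\Lambda=\mathbb R^m_-$. The following is the counterpart of [12, Theorem 4.2], with definability in place of the regularity of $\Omega$ and of all $g_i$.

**COROLLARY 4.1.** *Let $\Lambda=\mathbb R_-^m$, let $\Omega$ and $g$ be definable, and put $\rho:=\max_ig_i$. If $\bar x\in\Omega$, $\rho(\bar x)=0$ and*
$$\operatorname{bd}\partial\rho(\bar x)\cap(-\operatorname{bd}N_\Omega(\bar x))=\emptyset,$$
*then $M$ is calm at $(0,\bar x)$.*

*Proof.* For the maximum norm, $\pi=\max\{\rho,0\}$. Apply Theorem 3.1 with $S=\{\bar x\}$ and condition (12) to the single constraint $\rho(x)\le0$. ∎

For one inequality, the boundary of the subdifferential gives exact information. We use the convention $d(u,\emptyset)=\inf\emptyset=\infty$.

**THEOREM 4.2.** *Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and vanish on $S$. Assume that $f$ and $S$ are definable and that $\operatorname{epi}f$ is Verdier regular along $S\times\{0\}$ at $(\bar x,0)$. Put $B:=\operatorname{bd}_E\partial f(\bar x)$.*

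(i) *For all $\varphi\in\Phi_S$, one has $\tau(f+\varphi)\ge d(-\nabla\varphi(\bar x),B)$.*

(ii) *For each $u\in B$ there is $\varphi\in\Phi_S$ with $\nabla\varphi(\bar x)=-u$ and $\tau(f+\varphi)=0$. Consequently,*
$$\inf\{|\nabla\varphi(\bar x)|\ :\ \varphi\in\Phi_S,\ \tau(f+\varphi)=0\}=d(0,B).$$

(iii) *If $\{f\le0\}$ coincides with $S$ near $\bar x$, then $\tau(f)=d(0,B)$.*

*Proof.* By Corollary 3.4, $B=\partial^Sf(\bar x)$. By Lemma 2.3 applied to the epigraph, $\partial f(\bar x)\subseteq E$.

(i) Let $\psi$ be lower semicontinuous with $\psi(\bar x)=0$. Denote by $\partial^>\psi(\bar x)$ the set of limits of subgradients at points $x_k\to\bar x$ with $0<\psi(x_k)\to0$. It is known that $\tau(\psi)\ge d(0,\partial^>\psi(\bar x))$; see [13] or [15, inequality (7)]. For $\psi=f+\varphi$, such points lie outside $S$. Hence $\partial^>\psi(\bar x)\subseteq B+\nabla\varphi(\bar x)$.

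(ii) Take $x_k$ and $u_k\to u$ as in the definition of $\partial^Sf(\bar x)$. By Proposition 3.3, $\operatorname{epi}f$ is semismooth along $S\times\{0\}$, so
$$\langle u_k,x_k-s_k\rangle-f(x_k)=o(r_k+|f(x_k)|).$$
This gives first $f(x_k)=O(r_k)$ and then $f(x_k)=\langle u,x_k-s_k\rangle+o(r_k)$. Lemma 3.8 provides $\varphi$. The formula for the infimum now follows from (i).

(iii) Let $0<c<\tau(f)$. Then $f\ge c\,d(\cdot,S)$ near $\bar x$, with equality at $\bar x$. The regular subdifferential of $d(\cdot,S)$ at $\bar x$ is the unit ball of $E$ [19, Example 8.53]. So $\partial f(\bar x)$ contains the ball of radius $c$ in $E$, and $d(0,B)\ge c$. The reverse inequality is (i). ∎

For $f=\delta_\Omega$ with definable data, (ii) shows that (9) is the weakest condition on $\nabla g(\bar x)$ that ensures calmness of a smooth inequality vanishing on $S$. For $S=\{\bar x\}$, the theorem applies to every definable lower semicontinuous $f$ with $f(\bar x)=0$. It identifies $d(0,\operatorname{bd}\partial f(\bar x))$ as the radius of stability of the error bound under smooth perturbations. For convex functions, results of this kind are due to [17, 14].

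Part (iii) also characterizes calmness at most solutions of a definable system.

**COROLLARY 4.3.** *Let $\Omega$, $\Lambda$ and $g$ be definable, and put $f:=\pi+\delta_\Omega$, using the Euclidean norm. There is a relatively open dense subset of $M(0)$ at whose points $\bar x$ the following holds. The set $M(0)$ is a manifold near $\bar x$ and, with $E$ its normal space, $M$ is calm at $(0,\bar x)$ if and only if $0\notin\operatorname{bd}_E\partial f(\bar x)$. The infimum of the constants $L$ in* (2) *is $1/d(0,\operatorname{bd}_E\partial f(\bar x))$.*

*Proof.* Stratify $\operatorname{epi}f$ as in Remark 3.11, compatibly with $M(0)\times\{0\}$. The points near which $M(0)\times\{0\}$ coincides with a single stratum form a relatively open set. This set is dense, since in any nonempty relatively open subset the points of a stratum of largest dimension have this property. As $\{f\le0\}=M(0)$, Theorem 4.2(iii) applies at these points. ∎

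Finally, consider the complementarity set
$$\Omega:=\{(p,a,b)\in\mathbb R^d\times\mathbb R^q_+\times\mathbb R_+^q\mid\langle a,b\rangle=0\}.\tag{17}$$
A parametric nonlinear complementarity problem corresponds to $g(p,a,b)=F(p,a)-b$ and $\Lambda=\{0\}$. Fix $\bar x=(\bar p,\bar a,\bar b)\in M(0)$ and put $I_0:=\{i\mid\bar a_i=\bar b_i=0\}$. If $I_0\neq\emptyset$, then $\Omega$ is not regular at $\bar x$. Let $S$ consist of the points of $\Omega$ at which $(a,b)$ has the same zero components as $(\bar a,\bar b)$.

**THEOREM 4.4.** *Let $\Omega$ be given by* (17)*. Assume that*
$$\left.\begin{array}{r}y^*\in N_\Lambda(g(\bar x))\setminus\{0\}\\ (0,\alpha,\beta)\in N_\Omega(\bar x)\cap(-D^*g(\bar x)(y^*))\end{array}\right\}\ \Longrightarrow\ \alpha_i<0,\ \beta_i<0\ \text{ for all } i\in I_0 .$$
*Then $M$ is calm at $(0,\bar x)$ if and only if* (10) *holds. In particular, $M$ is calm there if, in addition, $g|_S$ is affine and $\Lambda$ is a finite union of convex polyhedra.*

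*Proof.* The sets $\Omega$ and $S$ are semialgebraic, and $S$ is relatively open in a subspace $V$. Near $\bar x$, up to a permutation of coordinates, $\Omega$ is the product of a subspace with one copy of $Q$ for each $i\in I_0$. Hence (6) holds with $C=0$. By the description of $N_Q(0)$ in Example 3.6, $\operatorname{int}_EN_\Omega(\bar x)$ consists of the normals with $\alpha_i,\beta_i<0$ for all $i\in I_0$. So the assumed implication is (9), and Theorem 3.1 gives the first assertion.

For the second, let $\tilde g$ be the affine extension of $g|_S$ to $V$. The multifunction $y\mapsto\{x\in V\mid\tilde g(x)+y\in\Lambda\}$ is polyhedral, hence calm by Robinson's theorem [18]. Near $\bar x$, its value at $0$ lies in $M(0)$. This gives (10). ∎

## 5. CONCLUSION

For a definable set that is Verdier regular along a definable manifold, the relative boundary of the normal cone consists exactly of the limits of normals taken outside the manifold. This is why the condition of Henrion and Outrata needs neither regularity nor a separate semismoothness assumption for definable sets. It is also why the relative condition reduces calmness to an estimate on the manifold.

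Whenever Theorem 3.1 yields calmness, $\pi$ is a local exact penalty on $\Omega$ for the minimization of a locally Lipschitz function over $M(0)$. For general systems the boundary condition is not necessary for calmness, and (10) must be checked separately unless $S\subseteq M(0)$. Any existing criterion applied to the system restricted to $S$ can be used for that check, as in Theorem 4.4.
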